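# Detecting Gaussian Correlations in a Stream: Trade-offs between Samples, Memory and Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether a $d$-dimensional Gaussian has identity covariance, or is $\varepsilon$-far from it in Frobenius norm, takes $\Theta(d/\varepsilon^2)$ samples. The optimal tests store either the data or the $d\times d$ sample covariance. Existing memory lower bounds for correlations constrain the product of samples and memory, and at the optimal sample size they demand only about $d$ bits. In this paper, we show that with $S$ bits of memory and $p$ passes, the sample complexity for $\varepsilon\le1$ is
$$\tilde\Theta\Big(\frac{d}{\varepsilon^2}+\frac{d^2}{\varepsilon^2\sqrt{pS}}\Big).$$
The lower bound loses no logarithmic factor, so every sample-optimal test has $pS=\Omega(d^2)$. We obtain the corresponding trade-off at every confidence level, and also for testing independence and for testing a Gaussian mean. The lower bounds follow from one inequality, which limits how well a multi-pass algorithm can distinguish white noise from a weakly correlated Gaussian sequence.

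## 1 Introduction

Detecting dependence among many variables is a basic task in statistics and machine learning. It is much cheaper than estimating the dependence. Learning a $d\times d$ Gaussian covariance to Frobenius error $\varepsilon$ takes order $d^2/\varepsilon^2$ samples, whereas order $d/\varepsilon^2$ samples suffice to detect a deviation of that size from the identity [4]. The optimal test, however, compares all pairs of samples, which is expensive when data arrive in a stream.

A line of work has studied such problems under memory constraints [3, 5, 7, 8]. Its lower bounds typically concern the product $npS$ of samples, passes and memory. For a single weakly correlated pair of coordinates, this product must be about $d^2/\varepsilon^2$ [5]. At $n\approx d/\varepsilon^2$, a bound of this form still allows an algorithm that stores only a few samples. It leaves open whether correlations can be detected from the optimal number of samples in subquadratic memory. We show that they cannot, and we determine the full trade-off up to one logarithmic factor in the memory.

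**Contributions.** Let $D$ be the number of parameters being tested, let $\delta$ be the error probability, and write
$$L=\ln(1/\delta),\qquad \Psi(k)=\frac{D}{\varepsilon^2}\Big(\sqrt{\frac Lk}+\frac Lk\Big).$$

**1)** We bound the divergence between the behavior of a streaming algorithm on white noise and on a correlated Gaussian sequence. The bound is linear in $pS$ and *quadratic* in the correlations between time intervals.

**2)** We deduce that testing independence, a covariance or a mean requires $\Omega(\Psi(\min\{pS,D\}))$ samples. This holds for randomized algorithms with unlimited computation and any number of passes.

**3)** We verify that a standard sketch attains this bound with a logarithmic factor more memory. Hence adaptivity, nonlinear summaries and repeated passes give essentially no advantage over linear sketching.

### 1.1 Preliminaries & Related Work

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\gamma$ for the standard Gaussian measure in any dimension. The letters $c,C$ denote positive absolute constants.

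Given i.i.d. samples $x_1,\dots,x_n$ and a feature map $\phi$ with values in $\mathbb R^D$, put $\Delta=\mathbb E\phi(x)$. The task is to test
$$H_0:\ \Delta=0\qquad\text{against}\qquad H_1:\ |\Delta|\ge\varepsilon. \tag{1}$$
We consider three instances, always with $0<\varepsilon\le1$ and $0<\delta\le1/10$.

- **(a) Independence.** Here $x=(y,z)\sim N(0,\Sigma)$, with $y\in\mathbb R^{d_1}$, $z\in\mathbb R^{d_2}$, $d_1\le d_2$ and $\Sigma\preceq9I$. We take $\phi(x)=zy^\top$ and $D=d_1d_2$.
- **(b) Covariance.** Here $x\sim N(0,\Sigma)$ in $\mathbb R^d$, with $d\ge2$ and $\Sigma\preceq9I$. We take $\phi(x)=xx^\top-I$ and $D=d^2$.
- **(c) Mean.** Here $x\sim N(\mu,I_d)$ with $|\mu|\le3$. We take $\phi(x)=x$ and $D=d$.

Our lower bounds remain valid if the restrictions on $\Sigma$ and $\mu$ are dropped, since that only enlarges the hypotheses.

**Definition 1.1.** A *$(p,S)$-algorithm* reads $x_1,\dots,x_n$ in this order $p$ times. Between samples it keeps one of $2^S$ states, where $S\ge1$. The next state is an arbitrary measurable function of the current state, the current sample, the position, the pass, and a random string that is not charged to memory. The output depends on the final state and the random string. We denote by $n^*$ the least $n$ for which some $(p,S)$-algorithm solves (1) with error at most $\delta$ under every distribution in $H_0\cup H_1$.

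We use the following standard facts.

- **(F1)** *Talagrand's inequality* [14]. If $\mathrm{KL}(\nu\|\gamma)<\infty$ and $\xi\sim\gamma$, there is a map $U$ with $\xi+U(\xi)\sim\nu$ and $\mathbb E|U(\xi)|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **(F2)** *Gebelein's inequality* [11, Chapter 10]. If $\xi',\xi''$ are jointly Gaussian standard vectors with cross-covariance $R$, then $|\mathrm{Cov}(f(\xi'),g(\xi''))|\le\|R\|\sqrt{\mathrm{Var}f\,\mathrm{Var}g}$.
- **(F3)** *The variational inequality.* For positive $f$, $\ln\mathbb E_Pf\ge\mathbb E_Q\ln f-\mathrm{KL}(Q\|P)$.
- **(F4)** *The Bretagnolle–Huber inequality* [15, Chapter 2]. The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.
- **(F5)** An $a\times b$ standard Gaussian matrix $G$ satisfies $(\mathbb E\|G\|^q)^{1/q}\le C(\sqrt a+\sqrt b+\sqrt q)$ for $q\ge1$ [16].

<u>Memory lower bounds:</u> The closest work is by Dagan and Shamir [5]. They prove $npS=\tilde\Omega(d^2/\varepsilon^2)$ for finding one $\varepsilon$-correlated pair when $\varepsilon$ is polynomially small in $d$. Scanning about $S$ pairs at a time matches this, so a stronger bound needs a different family of alternatives. Product-form bounds are also known for sparse means [3], tensor PCA and related problems [7], and planted sparse structures [8]. The recent work [12] proves nearly quadratic one-pass memory bounds for non-Gaussian component analysis, where the alternative matches many moments of the null. Our alternatives are Gaussian and already differ from the null in their first two moments. Memory-limited testing of discrete distributions is studied in [6].

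<u>Communication lower bounds:</u> For Gaussian mean testing, a square-root dependence on the message length is known when machines with shared randomness send simultaneous messages [1, 13]. Those lower bounds do not cover a stream, where each update depends on the earlier ones. Hadar, Liu, Polyanskiy and Shayevitz [9] show that a $k$-bit conversation between two parties with $\rho$-correlated inputs has divergence $O(\rho^2k)$ from the independent case. Our Claim 2.3 gives a bound of this type for the reverse divergence, in a form that can be iterated. The iteration over a tree of intervals resembles the analysis of the Impagliazzo–Nisan–Wigderson generator [10].

In summary, we know of no earlier lower bound that matches sketching across the range of memory sizes for (a)–(c), even with one pass.

## 2 Memory Issues in Correlation Testing

We first describe what linear sketching achieves. We then establish two properties that will limit every other algorithm.

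### 2.1 Testing by Sketching

Algorithm 1 applies the sketch of Alon, Matias and Szegedy [2] to the usual split-sample estimate of $|\Delta|^2$. The method is standard, and we include the analysis to obtain the dependence on $\delta$ and $p$.

> **Algorithm 1: Sketched test with parameter $1\le k\le D$**
>
> 1. Set $\lambda=\min\{L,k\}$, $T=\lceil L/\lambda\rceil$, $r=\lceil C_1\lambda\rceil$, $g=\lceil C_1k/\lambda\rceil$ and $m=\lceil C_2(D/\varepsilon^2)\sqrt{\lambda/k}\,\rceil$.
> 2. Divide the stream into $T$ segments of $2m$ samples. Within a segment, let $M_1,M_2$ denote the averages of $\phi$ over its two halves.
> 3. For each segment, draw $r$ groups of $g$ independent sign vectors $s\in\{\pm1\}^D$, each with 4-wise independent uniform entries. Accumulate $\langle s,M_1\rangle$ and $\langle s,M_2\rangle$.
> 4. Each group votes for $H_1$ if its average of $\langle s,M_1\rangle\langle s,M_2\rangle$ exceeds $\varepsilon^2/2$.
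> 5. Output the majority of the $Tr$ votes.

**Claim 2.1.** *Let $\ell=\log_2(DL/\varepsilon)$. For suitable $C_1,C_2$, Algorithm 1 has error at most $\delta$ and uses $O(\Psi(k))$ samples. It can be run in $p$ passes with $O(\ell(1+k/p))$ bits, including its random seeds.*

**Proof.** The sample size is $2mT=O(\Psi(k))$. Note that $m\ge C_2\sqrt{D\lambda}/\varepsilon^2\ge\max\{\lambda,\sqrt D\}$. Let $E_i=M_i-\Delta$. For fixed $B\in\mathbb R^D$, each of the bounds
$$|E_i|\le C\sqrt{D/m},\qquad |\langle E_i,B\rangle|\le C|B|\sqrt{\lambda/m} \tag{2}$$
fails with probability at most $e^{-40\lambda}$. In case (c), these are Gaussian tail bounds. In cases (a) and (b), the second is Bernstein's inequality for Gaussian quadratic forms.

For the first bound in (a) and (b), symmetrize with an independent copy $x'$. We have $xx^\top-x'x'^\top=uv^\top+vu^\top$, where $u,v=(x\pm x')/\sqrt2$ are independent $N(0,\Sigma)$ vectors. So the $L^q$ norm of $|E_i|$ is at most that of $18|G_2G_1^\top|/m$. Here the $G_j$ are independent $d_j\times m$ standard Gaussian matrices, with $d_1=d_2=d$ in case (b). Given $G_1$, the norm $|G_2G_1^\top|$ is at most $\|G_1\|$ times a $\chi_D$ variable. Now apply (F5) and Markov's inequality with $q=40\lambda$.

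Call a segment *good* if (2) holds for $|E_1|$, $|E_2|$, $\langle E_1,\Delta\rangle$, $\langle E_2,\Delta\rangle$ and $\langle E_1,E_2\rangle$, and all its samples have norm at most $C\sqrt{D+m}$. A segment is bad with probability at most $e^{-30\lambda}$. The probability that at least $T/10$ segments are bad is therefore at most $2^Te^{-3\lambda T}\le\delta/2$.

Given the data, $\langle s,M_1\rangle\langle s,M_2\rangle$ has mean $\langle M_1,M_2\rangle$ and variance at most $2|M_1|^2|M_2|^2$. On a good segment, with probability at least $0.9$, a group average thus differs from $|\Delta|^2$ by at most
$$C|\Delta|\sqrt{\frac\lambda m}+\frac{C\sqrt{D\lambda}}m+\frac{C}{\sqrt g}\Big(|\Delta|^2+\frac Dm\Big)\le\frac{|\Delta|^2+\varepsilon^2}5 ,$$
provided $C_1,C_2$ are large. Such a group votes correctly, with margin $\varepsilon^2/10$. The $Tr\ge C_1L$ votes are independent given the data, so Hoeffding's inequality bounds the remaining error by $\delta/2$.

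Each sign vector needs a seed of $O(\ell)$ bits and two counters. On good segments, counters of $O(\ell)$ bits do not overflow and keep the rounding error below the margin. Each pass handles a $1/p$ fraction, rounded up, of the $rg=O(k)$ sign vectors of every segment. If $T=1$, we carry one unfinished group sum and the vote count between passes. If $T>1$, then $g$ is a constant, so each pass handles whole groups and we carry only the vote count. ∎

### 2.2 Independent versus Correlated Intervals

Fix a deterministic $(p,S)$-algorithm and an interval $B$ of positions. The *interface* $\pi_B$ lists the states on entering and on leaving $B$ in each pass. It takes at most $2^{2pS}$ values. For such a list $\pi$, let $A_B(\pi)$ be the set of inputs $x_B$ that carry each listed entry state to the corresponding exit state.

**Claim 2.2.** *The following hold.*

1. *The event $\{\pi_B=\pi\}$ is the product of $A_B(\pi)$ with a set of inputs outside $B$.*
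2. *If $B$ is split into consecutive intervals $B',B''$, then $A_B(\pi)$ is a disjoint union of products $A_{B'}(\pi')\times A_{B''}(\pi'')$, indexed by the $p$ states at the split.*
3. *If intervals $J_1,\dots,J_T$ partition the stream and some input has interfaces $\pi_1,\dots,\pi_T$ on them, then the set of all such inputs is $\prod_iA_{J_i}(\pi_i)$.*

**Proof.** For part 1, the outside input must lead from the initial state to the first entry state, and from each exit state to the next entry state. By induction on the pass, this condition together with $x_B\in A_B(\pi)$ is equivalent to $\pi_B=\pi$. The same induction, over passes and intervals, gives part 3. Part 2 holds because $x_{B'}$ and the entry states determine the states at the split. ∎

Thus two independent intervals remain independent after conditioning on their interfaces. The next claim bounds the cost of correlating them while preserving both conditional laws. For a matrix $R$ with $\|R\|<1$, let $\gamma_R$ be the law of two jointly Gaussian standard vectors with cross-covariance $R$.

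**Claim 2.3.** *Suppose $\rho=\|R\|\le1/2$, and put $\tilde R=R(I-R^\top R)^{-1}$. Let $\nu',\nu''$ have means $\mu',\mu''$ and finite divergences $K'=\mathrm{KL}(\nu'\|\gamma)$ and $K''=\mathrm{KL}(\nu''\|\gamma)$. Then some coupling $\kappa$ of $\nu'$ and $\nu''$ satisfies*
$$\mathrm{KL}(\kappa\|\gamma_R)\le(1+3\rho^2)(K'+K'')-\langle\mu',\tilde R\mu''\rangle .$$

**Proof.** After rotating both spaces, $R$ is diagonal with entries $\rho_i\in[0,\rho]$. The log-density of $\gamma_R$ relative to $\gamma\otimes\gamma$ is
$$\psi(a,b)=\text{const}-\sum_i\frac{\rho_i^2(a_i^2+b_i^2)-2\rho_ia_ib_i}{2(1-\rho_i^2)} .$$
Take maps $U,V$ for $\nu',\nu''$ from (F1). Draw $(\xi',\xi'')\sim\gamma_R$, and let $\kappa$ be the law of
$$(\zeta',\zeta'')=(\xi'+U(\xi'),\ \xi''+V(\xi'')).$$
By data processing, $I(\zeta';\zeta'')\le I(\xi';\xi'')=\mathbb E\psi(\xi',\xi'')$. Therefore
$$\begin{aligned}\mathrm{KL}(\kappa\|\gamma_R)&=K'+K''+I(\zeta';\zeta'')-\mathbb E\psi(\zeta',\zeta'')\\&\le K'+K''+\mathbb E\psi(\xi',\xi'')-\mathbb E\psi(\zeta',\zeta'').\end{aligned}$$
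We have $\mathbb E[U_i\xi_i'']=\rho_i\mathbb E[U_i\xi_i']$ and $\mathbb E[V_i\xi_i']=\rho_i\mathbb E[V_i\xi_i'']$. So the terms of first order in $(U,V)$ cancel, and the last difference equals
$$\sum_i\frac{\rho_i^2(\mathbb EU_i^2+\mathbb EV_i^2)-2\rho_i\mathbb E[U_iV_i]}{2(1-\rho_i^2)} .$$
By (F2), $\mathbb E[U_iV_i]\ge\mu_i'\mu_i''-\frac\rho2(\mathbb EU_i^2+\mathbb EV_i^2)$. The sum is thus at most
$$\frac{\rho^2}{1-\rho^2}\big(\mathbb E|U|^2+\mathbb E|V|^2\big)-\langle\mu',\tilde R\mu''\rangle .$$
Finally, use (F1) and $2/(1-\rho^2)\le3$. ∎

*Remark 1.* The term $\langle\mu',\tilde R\mu''\rangle$ is of first order in $\rho$ and may be large for a particular interface. We keep it exactly because its average over interfaces is zero. Only a cost of order $\rho^2$ then remains.

## 3 Lower Bound Analysis of Streaming Tests

When the unknown parameter is drawn from a prior, samples at different times become correlated because they share that parameter. In this section we bound how much of this correlation an algorithm can detect, and then derive the sample complexity.

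A single cut of the stream is not enough for this purpose. At the sample sizes of interest, either half contains enough data to solve the problem alone. We therefore cut recursively, until the intervals are too short to be informative.

### 3.1 Divergence Analysis

Halve an interval $J$ recursively $H\ge0$ times. This gives a binary tree of intervals, with $J$ at depth $0$. Let $\Gamma$ be a covariance matrix for the stacked input $x_J$, and let $P_\Gamma=N(0,\Gamma)$. For an internal node $B$ at depth $h$ with halves $B',B''$, define
$$\tau_h=\frac{2^{-h/4}}{26},\qquad\rho_B=\frac{\|\Gamma_{B'B''}\|}{\tau_h}.$$
Note that $\sum_h\tau_h\le1/4$. We write $\mathbb E_0$ for expectation when the whole stream is standard Gaussian.

**Theorem 3.1 (Weak correlations are hard to detect).** *Fix a deterministic $(p,S)$-algorithm, and let $A=A_J(\pi_J)$. Assume that $\rho_B\le1/2$ at every internal node and $\|\Gamma_{BB}-I\|\le1/4$ at every leaf. Then*
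$$\mathbb E_0\ln\frac{\gamma(A)}{P_\Gamma(A)}\le\mathcal E:=\underbrace{7pS\sum_{B\text{ internal}}\rho_B^2}_{\text{correlation across intervals}}+\underbrace{4\sum_{B\text{ leaf}}|\Gamma_{BB}-I|^2}_{\text{correlation within leaves}} . \tag{3}$$
*Suppose further that $(x_J,\theta)$ is a centered Gaussian vector with $\mathrm{Cov}(x_J)=\Gamma$, $\mathrm{Cov}(\theta)=I$ and $\mathrm{Cov}(x_J,\theta)=Q$, where $\|Q\|\le1/4$. Let $P_\theta$ be the conditional law of $x_J$ given $\theta$. Then*
$$\mathbb E_{\theta\sim\gamma}\,\mathbb E_0\ln\frac{\gamma(A)}{P_\theta(A)}\le\mathcal E+\underbrace{17pS\|Q\|^2}_{\text{cost of fixing }\theta}. \tag{4}$$

The proof is in Appendix A.1. When $J$ is the whole stream, the left side of (3) is the divergence between the two laws of the interface, and the interface determines the output. The first term of $\mathcal E$ involves only operator norms, so it does not grow with the number of correlated directions. The second term does grow with that number, but it concerns only short intervals. The bound (4) adds up over consecutive segments that share the same $\theta$, which we use for very small $\delta$.

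As an illustration, take problem (c) with $\mu\sim N(0,\beta I)$ and $\beta\asymp\varepsilon^2/d$. Two intervals of length $b$ have cross-covariance of norm $\beta b$. The first term of (3) is then a geometric series of order $pS\beta^2n^2$. It becomes constant only when $n\gtrsim d/(\varepsilon^2\sqrt{pS})$.

For (a) and (b), a mixture over covariance matrices is not Gaussian. We handle this by giving all the vectors $y_j$ to the algorithm for free. With a suitable prior, the $z_j$ are then jointly Gaussian.

### 3.2 Sample Complexity Guarantee

**Theorem 3.2 (Sample complexity under a memory constraint).** *For each of the problems (a)–(c), and all $p,S\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/10$,*
$$n^*\ge c\,\Psi(\min\{pS,D\}).$$
*If $S\ge C\ell$, where $\ell=\log_2(DL/\varepsilon)$, then also*
$$n^*\le C\,\Psi(\min\{pS/\ell,D\}).$$

The upper bound follows from Claim 2.1, and the lower bound is proved in Appendix A.2. Taking $\delta=1/10$ in problem (b) answers the question in the introduction.

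**Corollary 3.2.1 (Sample-optimal tests need quadratic memory).** *Every $(p,S)$-algorithm for covariance testing with error at most $1/10$ uses*
$$n=\Omega\Big(\underbrace{\frac d{\varepsilon^2}}_{\text{statistical cost}}+\underbrace{\frac{d^2}{\varepsilon^2\sqrt{pS}}}_{\text{cost of limited memory}}\Big)$$
*samples. In particular, $n=O(d/\varepsilon^2)$ forces $pS=\Omega(d^2)$.*

For example, with $\tilde\Theta(d)$ bits and a constant number of passes, the sample complexity is $\tilde\Theta(d^{3/2}/\varepsilon^2)$. Theorem 3.2 also shows a change of regime near $L=pS$. For smaller $L$, the sample size falls as the square root of the memory. For larger $L$, it falls linearly, until $pS$ reaches $D$.

## 4 Conclusion

We determined how many samples a memory-limited algorithm needs to detect Gaussian correlations, for any number of passes and any confidence level. Linear sketching is optimal up to a logarithmic factor in the memory, and the optimal sample size requires $pS$ to be quadratic in the dimension. Our results leave open whether that logarithm is necessary. They also do not give the trade-off for alternatives that are promised to be sparse or of low rank.

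## A Appendix

### A.1 Proof of Theorem 3.1

We split the white noise into independent layers, one for each level of the tree. Let $v_h=\frac14+\sum_{i<h}\tau_i\le\frac12$. Start with $w_J\sim N(0,I/4)$. At an internal node $B$ of depth $h$, draw a fresh standard Gaussian $\zeta_B=(\zeta',\zeta'')$ and set
$$(w_{B'},w_{B''})=w_B+\sqrt{\tau_h}\,\zeta_B .$$
At a leaf, draw $x_B\sim N(w_B,(1-v_H)I)$. Then $x_J$ is standard Gaussian, and we include these auxiliary variables in $\mathbb E_0$. All the coordinates attached to $B$ are independent of the input outside $B$.

For a node $B$ at depth $h$, define
$$P_B^0(\cdot\,|w)=N(w,(1-v_h)I),\qquad P_B^1(\cdot\,|w)=N(w,\Gamma_{BB}-v_hI).$$
At an internal node, put $R=\Gamma_{B'B''}/\tau_h$ and $w=(w',w'')$. Comparing covariances gives
$$P_B^1(\cdot\,|w)=\mathbb E_{(\zeta',\zeta'')\sim\gamma_R}\Big[P_{B'}^1(\cdot\,|w'+\sqrt{\tau_h}\zeta')\otimes P_{B''}^1(\cdot\,|w''+\sqrt{\tau_h}\zeta'')\Big]. \tag{5}$$
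The same identity holds for $P^0$ with $R=0$. The matrix $\Gamma_{BB}-v_hI$ is positive definite at the leaves, and by the same comparison it is positive definite at every node.

We will bound
$$\Phi_B=\mathbb E_0\ln\frac{P_B^0(A_B(\pi_B)\,|\,w_B)}{P_B^1(A_B(\pi_B)\,|\,w_B)}$$
from the leaves upward. There are finitely many interfaces, and we may ignore those of probability zero. For each remaining one, the logarithms of both probabilities are $O(1+|w_B|^2)$ in absolute value. All expectations below are therefore finite.

**Leaves.** By Claim 2.2(1), the law of $x_B$ given $(w_B,\pi_B)$ is $P_B^0(\cdot\,|w_B)$ conditioned on $A_B(\pi_B)$. Let $e_i\in[-\frac12,\frac12]$ be the eigenvalues of $(\Gamma_{BB}-I)/(1-v_H)$. Then
$$\Phi_B\overset{(i)}\le\mathrm{KL}\big(P_B^0(\cdot\,|0)\,\|\,P_B^1(\cdot\,|0)\big)=\frac12\sum_i\Big(\frac1{1+e_i}-1+\ln(1+e_i)\Big)\overset{(ii)}\le\sum_ie_i^2\le4|\Gamma_{BB}-I|^2, \tag{6}$$
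where $(i)$ is the log-sum inequality, averaged over $(w_B,\pi_B)$, and $(ii)$ uses $\ln(1+e)\le e$.

**Internal nodes.** Let $\mathcal F$ consist of $w_B$, $\pi_B$ and the $p$ states between $B'$ and $B''$. It determines $A'=A_{B'}(\pi_{B'})$ and $A''=A_{B''}(\pi_{B''})$. Apply the log-sum inequality to the disjoint union in Claim 2.2(2). By Claim 2.2(1), the resulting weights are the conditional probabilities of the middle states given $(w_B,\pi_B)$. Hence
$$\Phi_B\le\mathbb E_0\ln\frac{P_B^0(A'\times A''\,|\,w_B)}{P_B^1(A'\times A''\,|\,w_B)} . \tag{7}$$

Fix $\mathcal F$, with $w_B=(w',w'')$. For $a\in\{0,1\}$, put
$$f_a(\zeta')=P_{B'}^a(A'\,|\,w'+\sqrt{\tau_h}\zeta'),\qquad g_a(\zeta'')=P_{B''}^a(A''\,|\,w''+\sqrt{\tau_h}\zeta'').$$
By Bayes' rule and Claim 2.2, the conditional law of $(\zeta',\zeta'')$ given $\mathcal F$ is the product $\nu'\otimes\nu''$, where $d\nu'\propto f_0\,d\gamma$ and $d\nu''\propto g_0\,d\gamma$. In the notation of Claim 2.3,
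$$K'=\mathbb E_{\nu'}\ln f_0-\ln\mathbb E_\gamma f_0,\qquad K''=\mathbb E_{\nu''}\ln g_0-\ln\mathbb E_\gamma g_0 . \tag{8}$$
Let $\kappa$ be the coupling from that claim. By (5), the logarithm in (7) equals
$$\begin{aligned}\ln\frac{\mathbb E_\gamma f_0\ \mathbb E_\gamma g_0}{\mathbb E_{\gamma_R}[f_1g_1]}&\overset{(i)}\le\ln(\mathbb E_\gamma f_0\,\mathbb E_\gamma g_0)-\mathbb E_{\nu'}\ln f_1-\mathbb E_{\nu''}\ln g_1+\mathrm{KL}(\kappa\|\gamma_R)\\&\overset{(ii)}\le\mathbb E_{\nu'}\ln\frac{f_0}{f_1}+\mathbb E_{\nu''}\ln\frac{g_0}{g_1}+3\rho_B^2(K'+K'')-\langle\mu',\tilde R\mu''\rangle,\end{aligned}$$
where $(i)$ is (F3), and $(ii)$ follows from Claim 2.3 and (8).

Now average over $\mathcal F$. The first two terms become $\Phi_{B'}$ and $\Phi_{B''}$. Since $\zeta_B$ is independent of $w_B$, and the rest of $\mathcal F$ consists of $3p$ states,
$$\mathbb E_0[K'+K'']=I(\zeta_B;\mathcal F)\le3pS\ln2 .$$
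The vectors $\zeta',\zeta''$ are independent both conditionally on $\mathcal F$ and unconditionally, so
$$\mathbb E_0\langle\mu',\tilde R\mu''\rangle=\mathbb E_0\langle\zeta',\tilde R\zeta''\rangle=0 .$$
As $9\ln2<7$, we obtain
$$\Phi_B\le\Phi_{B'}+\Phi_{B''}+7pS\rho_B^2 .$$
Summing over the tree and using (6) gives $\Phi_J\le\mathcal E$.

**The root.** Fix $A=A_J(\pi_J)$, and put $f_a(\zeta)=P_J^a(A\,|\,\zeta/2)$. Then $\gamma(A)=\mathbb E_\gamma f_0$ and $P_\Gamma(A)=\mathbb E_\gamma f_1$. The law of $2w_J$ given $\pi_J$ is $d\nu=f_0\,d\gamma/\gamma(A)$. The log-sum inequality gives
$$\ln\frac{\gamma(A)}{P_\Gamma(A)}\le\mathbb E_\nu\ln\frac{f_0}{f_1},$$
and the right side averages to $\Phi_J$. This proves (3).

For (4), draw $(\zeta,\theta)\sim\gamma_{2Q}$, and then draw $x_J\sim P_J^1(\cdot\,|\zeta/2)$. This reproduces the prescribed joint law of $(x_J,\theta)$, so $P_\theta(A)=\mathbb E[f_1(\zeta)\mid\theta]$. Let $K=\mathrm{KL}(\nu\|\gamma)$. Since $\gamma$ has mean zero, Claim 2.3 gives a coupling $\kappa$ of $\nu$ and $\gamma$ with
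$$\mathrm{KL}(\kappa\|\gamma_{2Q})\le(1+12\|Q\|^2)K .$$
The measures $\kappa$ and $\gamma_{2Q}$ have the same $\theta$-marginal. Applying (F3) conditionally on $\theta$, and then the chain rule, yields
$$\mathbb E_\theta\ln\frac{\gamma(A)}{P_\theta(A)}\le\ln\gamma(A)-\mathbb E_\nu\ln f_1+\mathrm{KL}(\kappa\|\gamma_{2Q})\le\mathbb E_\nu\ln\frac{f_0}{f_1}+12\|Q\|^2K .$$
Finally, $\mathbb E_0K=I(w_J;\pi_J)\le2pS\ln2$ and $24\ln2<17$. This proves (4). ∎

### A.2 Proof of Theorem 3.2

We prove the lower bound for problem (a), and treat (b) and (c) at the end. Put
$$k=\min\{pS,D\},\qquad\lambda=\min\{L,k\},\qquad\eta=1/400 .$$
Let $c_0\le1/8$ be a small absolute constant, fixed in Step 3, and let $D_0=\max\{c_0^{-2},100\}$. The null distribution is always $N(0,I)$. An algorithm can ignore extra samples, so it suffices to rule out one sample size of order $\Psi(k)$.

**Step 1: The easy cases.** Let $z=Wy+g$, where $y,g$ are independent standard Gaussians and $W$ has a single nonzero entry, equal to $\varepsilon$. The divergence of the null from this alternative is $\varepsilon^2/2$ per sample, so (F4) gives $n^*\ge cL/\varepsilon^2$. This proves the theorem if $D<D_0$, or if $k=D<L$. From now on we assume that $D\ge D_0$, and that $k=pS$ whenever $L>k$.

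**Step 2: The prior.** Let $\beta=2\varepsilon^2/D$. Since $d_1\le\sqrt D$, we have $\beta d_1\le2c_0\le1/4$. Draw a $d_2\times d_1$ standard Gaussian matrix $\theta$, and generate samples by
$$y\sim N(0,I),\qquad z=\sqrt\beta\,\theta y+\sqrt{1-\beta d_1}\,g,\qquad g\sim N(0,I).$$
Call $\theta$ *valid* if $D/2\le|\theta|^2\le2D$. In that case $\varepsilon\le|\Delta|=\sqrt\beta|\theta|\le2$ and $\Sigma\preceq9I$, so the distribution belongs to $H_1$. The Chernoff bounds for $\chi_D^2$ give
$$\Pr(\theta\text{ is not valid})\le2e^{-D/11}. \tag{9}$$

Consider a segment of $m$ samples, and let $Y$ be the $m\times d_1$ matrix with rows $y_j^\top$. Its law is the same under the null and under every $\theta$. Given $Y$, the $z_j$ are standard Gaussian under the null. Under the prior they are jointly Gaussian with $\theta$, and
$$\Gamma=\big(I+\beta(YY^\top-d_1I)\big)\otimes I_{d_2},\qquad\|Q\|^2=\beta\|Y\|^2 .$$
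After we fix all the $y_j$ and the random string, the test is a deterministic $(p,S)$-algorithm on the $z_j$.

**Step 3: Bounds for one segment.** Let $m$ be the largest power of two not exceeding $c_0(D/\varepsilon^2)\sqrt{\lambda/k}$. It exists because this quantity is at least $c_0\sqrt D\ge1$. Take a tree of depth
$$H=\min\{\lfloor\log_2(D/k)\rfloor,\ \log_2m\}.$$
Its leaves have length $b_0\le\max\{1,2mk/D\}$. If $k\ne pS$, then $k=D$ and the tree has no internal nodes. So we may replace $pS$ by $k$ in (3). From $\varepsilon\le1\le\lambda$ and the choice of $m$,
$$\beta^2\Big(m^2+\frac{mD}{\sqrt k}\Big)\le\frac{8c_0\lambda}k . \tag{10}$$

Let $Y',Y''$ be independent $b\times d_1$ standard Gaussian matrices. Given $Y''$, the product $Y'Y''^\top$ has the law of $G(Y''Y''^\top)^{1/2}$, with $G$ a $b\times b$ standard Gaussian matrix. Hence $\mathbb E\|Y'Y''^\top\|^2\le Cb(b+d_1)$ by (F5). Depth $h$ has $2^h$ nodes, each with halves of length $m2^{-h-1}$. Therefore
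$$\mathbb E\sum_{B\text{ internal}}\rho_B^2\le C\beta^2\sum_{h<H}2^{h/2}\big(m^22^{-h}+md_1\big)\overset{(i)}\le C\beta^2\Big(m^2+\frac{mD}{\sqrt k}\Big)\overset{(ii)}\le\frac{Cc_0\lambda}k,$$
where $(i)$ uses $d_1\le\sqrt D$ and $2^{H/2}\le\sqrt{D/k}$, and $(ii)$ is (10).

At a leaf, $\mathbb E|Y_BY_B^\top-d_1I|^2=d_1b_0(b_0+1)$. Using (10) again,
$$\mathbb E\sum_{B\text{ leaf}}|\Gamma_{BB}-I|^2\le2\beta^2Dmb_0\le C\beta^2(m^2k+mD)\le Cc_0\lambda .$$
Also $\mathbb E\|Q\|^2\le C\beta(m+d_1)\le Cc_0$.

None of these constants $C$ depends on $c_0$. By Markov's inequality, we can fix $c_0$ so that, with probability at least $0.9$,
$$\sum_{B\text{ internal}}\rho_B^2\le\frac{\eta\lambda}k,\qquad\sum_{B\text{ leaf}}|\Gamma_{BB}-I|^2\le\eta\lambda,\qquad\|Q\|^2\le\eta .$$
Call such a matrix $Y$ *regular*. For regular $Y$, we have $\rho_B\le1/20$, $\|Q\|\le1/20$ and $\|\Gamma_{BB}-I\|\le\max\{\|Q\|^2,\beta d_1\}\le1/4$. So Theorem 3.1 applies, with $\mathcal E\le11\eta\lambda$.

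**Step 4: The case $L\le k$.** Here $\lambda=L$. Suppose a test with $m$ samples has error at most $\delta$. Fix its random string and a regular $Y$. By (3), Claim 2.2(3) and (F4), its errors under the null and under the prior mixture sum to at least $\frac12e^{-11\eta L}$. Averaging and using (9),
$$2e^{-L}+2e^{-D/11}\ge0.45\,e^{-11\eta L}.$$
Since $L\ge\ln10$, the first term on the left is at most $0.25\,e^{-11\eta L}$. Since $L\le D$ and $D\ge100$, the second is at most $0.1\,e^{-11\eta L}$. This is a contradiction, so $n^*>m\ge c\,\Psi(k)$.

**Step 5: The case $L>k$.** Here $\lambda=k=pS$. Let $T=\lfloor L/k\rfloor$, and suppose a test with $Tm$ samples has error at most $\delta$. Divide the stream into $T$ segments of length $m$. Their matrices $Y$ are all regular with probability at least $0.9^T\ge e^{-0.11L}$.

Fix such matrices and the random string. Let $K(\theta)$ be the divergence of the null law of the $T$ interfaces from their law under $\theta$. The segments are independent under the null and also given $\theta$. By Claim 2.2(3), the log-likelihood ratio of the interfaces is therefore a sum over segments. Applying (4) to each segment gives
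$$\mathbb E_\theta K(\theta)\le T(11+17)\eta k\le28\eta L .$$
Since $K(\theta)\ge0$, (9) implies $\mathbb E[K(\theta)\mid\theta\text{ valid}]\le30\eta L$.

Apply (F4) for each valid $\theta$, and average over valid $\theta$ with Jensen's inequality. Then average over the $y_j$ and the random string. This gives
$$2\delta\ge\tfrac12e^{-0.11L-30\eta L}\ge\tfrac12\delta^{1/5},$$
which is false for $\delta\le1/10$. Hence $n^*>Tm\ge c\,\Psi(k)$.

**Step 6: Problems (b) and (c).** For (b), split the coordinates into $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. The null used above is $N(0,I)$, and every alternative used above has $|\Sigma-I|\ge|\mathbb Ezy^\top|\ge\varepsilon$. Since $d_1d_2\ge d^2/5$, the bound for (a) gives the bound for (b).

For (c), take $\mu=\sqrt\beta\,\theta$ with $\theta\sim N(0,I_d)$. A segment has covariance $\Gamma=(I+\beta\mathbf 1\mathbf 1^\top)\otimes I_d$. For halves of length $b$ and leaves of length $b_0$,
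$$\|\Gamma_{B'B''}\|=\beta b,\qquad|\Gamma_{BB}-I|^2=\beta^2Db_0^2,\qquad\|Q\|^2=\beta m .$$
Thus the estimates of Step 3 hold deterministically, with $d_1=1$. Step 1 holds with $\mu=\varepsilon e_1$, and Steps 4 and 5 are unchanged. ∎
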